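# Short Horizons Suffice for Global Exploration in Coverage Control with Matérn and Squared Exponential Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictive controller that rewards posterior variance can only compare locations within its horizon. We show that this restriction is asymptotically free for noisy Gaussian process regression with a Matérn or squared exponential kernel on a bounded, connected Lipschitz domain. Suppose that each measurement site is at least as uncertain as every point within a fixed, arbitrarily small distance $\rho$ of the previous site. Then the largest variance over the whole domain is $1+o(1)$ times that of the best design with the same number of measurements. For Matérn kernels, the transient is polynomial in $1/\rho$. The result tolerates additive errors in the comparisons, which lets us apply it to a one-layer coverage controller with a fixed horizon. For sufficiently small, locally controllable agents in a convex area, this controller avoids collisions and learns the density everywhere. With a suitable exploration weight, it also approaches stationarity of the true coverage cost in time-averaged mean square. The last two guarantees hold up to a residual that vanishes with the safety radius.

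**Index Terms:** Coverage control, predictive control, active learning, Gaussian processes, optimal design.

## I. Introduction

A team sent to cover a region rarely knows beforehand where it is needed. Boats monitoring a pollutant, for example, must infer its concentration from their own measurements while they spread out. Rickenbach, Köhler, Scampicchio, Zeilinger and Carron [1] proposed a simple way to do both. In their *one-layer* scheme, each agent solves a single model predictive control (MPC) problem whose cost is the coverage cost minus a multiple of the posterior variance. No planner tells the agents where to explore.

Two difficulties stand in the way of a global guarantee. First, an uncertain region beyond the horizon does not enter the optimization at all. Second, local estimates compound. If the uncertainty may grow by a constant factor from one reachable neighborhood to the next, the loss across the domain is exponential in the number of neighborhoods. This paper shows that, for the two standard families of Gaussian process (GP) priors, there is asymptotically no loss.

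*Related Work:* Coverage with a known density was treated in [2]. For an unknown density, [3] and the two-layers scheme of [1] send each agent to the most uncertain point of its entire Voronoi cell. For the one-layer scheme, [1, Theorem 5] bounds the limiting variance on the positions that are feasible for the MPC. That theorem gives no rate, and its limit configuration is centroidal for the estimated density.

Other guarantees for exploration under motion constraints use long-range planning. In [4], any two points of the known safe set are assumed to be connectable between consecutive measurements. The method of [5] plans over the whole state space, and [6] selects sites from the whole domain. Purely local rules can be slow: the walk that moves to the least visited neighbor has superpolynomial cover time on some undirected graphs [7].

Without motion constraints, sampling at the global variance maximizer gives a maximal variance $O(\gamma_n/n)$, where $\gamma_n$ is the maximum information gain [8], [9]. In dimension $D$, this is $n^{-2\nu/(2\nu+D)}$ up to logarithms for Matérn smoothness $\nu$; see also [10]. For the squared exponential kernel, it is $O(n^{-1}(\log n)^{D+1}(\log\log n)^{-D})$ by [11].

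Our analysis borrows the link between maximal variance and log-determinant from Kiefer and Wolfowitz [12] and Wynn [13]. For the squared exponential kernel, it uses a theorem of Berman, Boucksom and Witt Nyström [14]. The role of equilibrium measures in polynomial design appears in [15].

*Contributions:* For Matérn and squared exponential priors with noisy measurements, we prove that variance comparisons within any fixed radius yield the optimal maximal variance over the whole domain, including the leading constant. The domain may contain obstacles. In the Matérn case, the transient is polynomial in the inverse radius. In the squared exponential case, the bound is a factor $\log n$ below the one just quoted for unrestricted sampling. An example with finitely many features shows that the prior matters, since a local rule can there lose an exponential factor forever. Finally, for small, locally controllable agents in a convex area, we give a variant of the one-layer scheme with collision avoidance and finite-time guarantees for the true density.

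*Outline:* Section II describes the agents and the coverage task, and Section III the learning model. Section IV states the main result. Section V applies it to coverage MPC, and Section VI discusses its limits. All proofs are in the Appendix.

*Notation:* The closed ball of radius $r$ about the origin is $\mathbb B_r$, and $\mathbb V\ominus\mathbb B_r=\{p: p+\mathbb B_r\subset\mathbb V\}$. We write $|\mathbb V|$ for volume and $x_+=\max(x,0)$. Integrals and convolutions in the frequency $\omega$ include the factor $(2\pi)^{-D}$, so that $f(p)=\int\hat f(\omega)e^{\mathrm i\omega\cdot p}d\omega$. The positive constants $c$ and $C$ may change from line to line.

## II. Problem Formulation

### A. Dynamics and Constraints

A team of $M$ agents, each of radius at most $r_{\max}$, moves in a compact set $\mathbb A\subset\mathbb R^D$. Agent $i$ has continuous dynamics $x_i^+=f_i(x_i,u_i)$, position $p_i=C_ix_i$, and compact constraints $x_i\in\mathbb X_i$, $u_i\in\mathbb U_i$. A *setpoint* is a steady state $s=(\bar x,\bar u)\in\mathbb X_i\times\mathbb U_i$. The *tracking cost* of an $N$-step trajectory is $\sum_{l<N}\ell_i(x_l,u_l,s)$, with $\ell_i\ge0$ continuous. We fix a margin $r_0\ge0$ and call $b=r_{\max}+r_0>0$ the *safety radius*.

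**Assumption 1.** There are $N\in\mathbb N$, $0<\rho\le\operatorname{diam}\mathbb A$ and $\gamma>0$ with the following property. Let $p,y\in\mathbb A\ominus\mathbb B_b$ with $\|y-p\|\le\rho$. From any setpoint with position $p$, each agent can reach a setpoint with position $y$ in $N$ admissible steps, staying within distance $r_0$ of the segment $[p,y]$, at tracking cost at most $\gamma\|y-p\|^2$.

Thus $\rho$ is a distance that the agents can cover within one horizon. It may be a small fraction of the diameter of $\mathbb A$.

### B. Coverage Control

Let $\mathbb W_{p,i}$ be the Voronoi cell of agent $i$ in $\mathbb A$ for the configuration $p=(p_1,\dots,p_M)$. For a density $\phi\ge0$, define
$$H(p)=\int_{\mathbb A}\min_i\|q-p_i\|^2\phi(q)\,dq,\qquad G_i(p)=\int_{\mathbb W_{p,i}}(q-p_i)\phi(q)\,dq .$$
The vector $G=(G_1,\dots,G_M)$ equals $-\frac12\nabla H$ [2]. It vanishes exactly when every agent whose cell has positive mass sits at the centroid of that cell.

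## III. Learning Framework

### A. Data Collection and Gaussian Process Regression

The agents measure a centered GP $\xi$ with covariance $K(p-q)$, under independent Gaussian noise of variance $\sigma^2>0$. The density is $\phi=\Psi\circ\xi$ for a known, bounded, Lipschitz function $\Psi\ge0$. We denote by $\mathrm{Var}_t$ the posterior variance of $\xi$ given measurements at the sites $z_1,\dots,z_t\in\mathbb A$.

**Assumption 2.** The set $\mathbb A$ is the closure of a bounded, connected Lipschitz domain. The kernel is one of the following:

- Matérn: $\hat K(\omega)=c_K(\kappa^2+\|\omega\|^2)^{-\tau/2}$, with $\tau=2\nu+D$ and $c_K,\kappa,\nu>0$;
- squared exponential: $K(p)=c_Ke^{-\kappa^2\|p\|^2/2}$, with $c_K,\kappa>0$.

In the Matérn case, put $\beta=D/\tau$ and $c_*=\int(1+\|\omega\|^\tau/c_K)^{-1}d\omega$. Our benchmark is
$$
V_n^*=\begin{cases}c_*\,(\sigma^2|\mathbb A|/n)^{1-\beta}&\text{(Matérn)},\\[4pt] \dfrac{\sigma^2}{D!\,n}\Big(\dfrac{\log n}{\log\log n}\Big)^D&\text{(squared exponential)}.\end{cases}
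$$
Both expressions have classical origins. To leading order, the first is the error of the Wiener filter for uniformly spread measurements. The second is the Kiefer–Wolfowitz value [12] for polynomials of degree $\log n/\log\log n$.

### B. Myopic Sampling

Consider the comparison
$$\mathrm{Var}_{t-1}(z_t)\ge \mathrm{Var}_{t-1}(y)-\eta,\qquad \eta\ge0. \tag{1}$$
We call a sequence of sites, collected by $M$ agents in any order, *$(\rho,\eta)$-myopic* if it follows one of these rules throughout:

- **(A)** Inequality (1) holds for all $y\in\mathbb A$ within distance $\rho$ of $z_t$.
- **(B)** Inequality (1) holds for all $y\in\mathbb A$ within distance $\rho$ of the previous site of the same agent. The first site of each agent is arbitrary.

Rule (A) describes agents that climb to a local variance maximum before measuring. Rule (B) describes agents that measure at the best point they can reach. The tolerance $\eta$ absorbs the other terms of an MPC cost.

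## IV. Global Optimality of Myopic Sampling

The main result holds for every myopic sequence, so it does not depend on the initial positions or on how ties are broken. It is proved in Appendices A–C.

**Theorem 1.** *Let Assumption 2 hold. For all $\varepsilon,\rho>0$ and $M\in\mathbb N$, there is a constant $C$ such that, for every $\eta\ge0$, every $(\rho,\eta)$-myopic sequence satisfies*
$$\max_{\mathbb A}\mathrm{Var}_n\le(1+\varepsilon)V_n^*+C\eta\qquad\text{for all } n\ge C. \tag{2}$$
*Conversely, any $n\ge C$ sites in $\mathbb A$ satisfy $\max_{\mathbb A}\mathrm{Var}_n\ge(1-\varepsilon)V_n^*$.*

*For a Matérn kernel and $\rho\le1$, one can take $C=C'(M/\rho)^a$, where $a$ depends only on $\nu$ and $D$, and $C'$ is independent of $M$ and $\rho$.*

The proof divides $\mathbb A$ into cells smaller than $\rho$. Within one cell, myopic sampling is nearly greedy. We show that the maximal variance in the cell is then determined by its number of sites up to a factor $1+o(1)$. The same value bounds the variance in the neighboring cells. Because this factor tends to one, it can be multiplied along a chain of cells without loss.

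Connectedness and monotonicity of the variance do not suffice. The following example uses Bayesian linear regression with Lipschitz features, as in [1], and is proved in Appendix D.

**Proposition 1.** *Let $\mathbb A=[0,1]$, $L\ge1$ an integer, $\sigma=1$ and $\rho=1/(2L)$. Take the features $(1-|Lp-j|)_+$, $j=0,\dots,L$, with independent standard normal coefficients. Some sequence follows rule (A) with $\eta=0$ and has $\mathrm{Var}_n(0)\ge3^L/(n+3^L)$ for all $n$. The best design has $\max_{\mathbb A}\mathrm{Var}_n\le(L+1)/n$.*

## V. One-Layer Coverage MPC Algorithm

Let $\mathbb A$ now be convex. The controller works in rounds of $N$ time steps. At the start of round $k$, the agents rest at the configuration $p_k$, in states $x_{i,k}$. The estimate $\hat\phi_k$ is $\Psi$ applied to the posterior mean of $\xi$. With weights $\lambda>0$ and $S\ge1$, agent $i$ solves
$$
\begin{aligned}
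\min_{x,u,s}\ &\sum_{l=0}^{N-1}\ell_i(x_l,u_l,s)+\lambda\Big(\int_{\mathbb W_{p_k,i}}\|q-\bar p\|^2\hat\phi_k(q)\,dq+\|\bar p-p_{i,k}\|^2-S\,\mathrm{Var}_k(\bar p)\Big)\\
\text{s.t. }\ &x_0=x_{i,k},\quad x_{l+1}=f_i(x_l,u_l),\quad x_l\in\mathbb X_i,\quad u_l\in\mathbb U_i,\\
&C_ix_l\in\mathbb W_{p_k,i}\ominus\mathbb B_{r_{\max}},\\
&s=(x_N,\bar u)\text{ is a setpoint},\quad \bar p=C_ix_N\in\mathbb W_{p_k,i}\ominus\mathbb B_b .
\end{aligned}\tag{3}
$$

**Algorithm 1.** For $k=0,1,\dots$:

1. Compute the Voronoi cells of $p_k$.
2. Each agent solves (3), with a measurable choice among minimizers, and applies its $N$ inputs. This yields $p_{k+1}$.
3. Let $z_{k+1}$ be a position $p_{i,k+1}$ with the largest value of $\mathrm{Var}_k$, and measure there.
4. Compute $\mathrm{Var}_{k+1}$ from $z_1,\dots,z_{k+1}$. Compute $\hat\phi_{k+1}$ from these and any further measurements.

The variance bonus and the shrunken Voronoi cells come from [1]. Besides the GP prior, there are three changes. Each plan ends at its setpoint and is executed in full. The cost contains a proximal term. Only one site per round enters the bonus, which keeps the recorded sequence myopic even when agents block one another.

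Put $\Gamma_T=T^\beta$ for a Matérn kernel and $\Gamma_T=(\log T)^{D+1}$ for the squared exponential kernel. The following theorem is proved in Appendix E.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\mathbb A$ convex. Fix $\varepsilon>0$ and $\theta\in(0,1]$, with $\theta<\nu$ in the Matérn case. Suppose that $b\le\rho/(C_0M^2)$, where $C_0$ is a sufficiently large constant depending only on $\mathbb A$. Let the agents start at setpoints with positions in $\mathbb A\ominus\mathbb B_b$, at mutual distances at least $2b$.*

*Then Algorithm 1 is recursively feasible, respects all constraints, and keeps the agents at least $2r_{\max}$ apart at every time step. Moreover, with $C$ independent of $S$, $b$, $k$ and $T$,*
$$\max_{\mathbb A}\mathrm{Var}_k\le(1+\varepsilon)V_k^*+C\Big(\frac1S+b^\theta\Big),\qquad k\ge C, \tag{4}$$
$$\frac1T\sum_{k=0}^{T-1}\mathbb E\|G(p_k)\|^2\le C\Big(\frac{S\,\Gamma_T}{T}+\frac1S+b^\theta\Big),\qquad T\ge2. \tag{5}$$

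The expectation is over the prior and the noise. Bound (4) holds on all of $\mathbb A$, and (5) concerns the true density. For a long mission of $T$ rounds, the weight $S=(T/\Gamma_T)^{1/2}$ makes the right side of (5) of order $(\Gamma_T/T)^{1/2}+b^\theta$, with no increase of the horizon.

## VI. Discussion and Conclusions

For Matérn and squared exponential priors, the radius within which variances are compared affects only the transient of exploration and its sensitivity to the tolerance $\eta$. It changes neither the optimal rate nor its constant. A one-layer controller can therefore explore globally without a global planner.

The results have several limits. We have not optimized the Matérn exponent $a$, and the squared exponential argument gives no explicit transient. Theorem 1 counts the measurements of all agents, whereas Algorithm 1 counts one per round, so (4) is not shown to be optimal for $M$ sensors. Bound (5) does not assert convergence of the trajectory or global optimality of the configuration. For car-like agents, a small margin $r_0$ may require a long horizon in Assumption 1. Finally, it remains open whether the sharp bound survives when every measurement taken in transit enters the bonus, as it does in [1].

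## Appendix

### A. Proof of Theorem 1: Common Steps

Dividing $K$ by $\sigma^2$, we assume $\sigma=1$. We may also assume that $\varepsilon$ is small and $\rho\le1$. Let $\|\cdot\|_K$ be the norm of the reproducing kernel Hilbert space. For a finitely supported measure $\mu$, measurements with precision $\mu(\{z\})$ at each $z$ leave the variance
$$\mathrm{Var}_\mu(y)=\sup_{f\ne0}\frac{f(y)^2}{\|f\|_K^2+\int f^2d\mu}. \tag{6}$$
The counting measure of $z_1,\dots,z_t$ gives $\mathrm{Var}_t$, which is nonincreasing in $t$. Write $v_t=\mathrm{Var}_{t-1}(z_t)$.

Let $\Lambda\le C\rho^{-D}$ be the largest number of points of $\mathbb A$ with mutual distances exceeding $\rho$. Put
$$E=M(\Lambda+1),\qquad \eta'=(\Lambda+2)\eta .$$

**Lemma 1.** *For a $(\rho,\eta)$-myopic sequence, any $t$ and any $y\in\mathbb A$, all but at most $E$ of the indices $s\le t$ with $\|z_s-y\|\le\rho$ satisfy $v_s\ge\mathrm{Var}_t(y)-\eta'$.*

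*Proof:* Under rule (A) there are no exceptions. Under rule (B), list one agent's sites up to time $t$ as $\zeta_1,\zeta_2,\dots$, and the corresponding values $v_s$ as $u_1,u_2,\dots$. By (1) and monotonicity,
$$l<l',\quad\|\zeta_l-\zeta_{l'}\|\le\rho\quad\Longrightarrow\quad u_{l'}\le u_{l+1}+\eta. \tag{7}$$
Let $u=\mathrm{Var}_t(y)-\eta$, and suppose that this agent has exceptional indices $e_1<\dots<e_{\Lambda+2}$. Then $u_{e_j}<u-(\Lambda+1)\eta$ for all $j$, while (1) gives $u_{e_j+1}\ge u$ for $j\le\Lambda+1$.

For $j\le\Lambda+1$, set $a_j=u-(\Lambda+1-j)\eta$. The sequence $(u_l)$ crosses the level $a_j$ downward between $e_j+1$ and $e_{j+1}$. So there is an index $l_j\in(e_j,e_{j+1})$ with $u_{l_j}\ge a_j>u_{l_j+1}$. For $j<j'$,
$$u_{l_{j'}}\ge a_j+\eta>u_{l_j+1}+\eta .$$
By (7), the $\Lambda+1$ points $\zeta_{l_j}$ have mutual distances exceeding $\rho$, which is impossible. Each agent therefore has at most $\Lambda+1$ exceptions. ∎

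For a nonempty set $R\subset\mathbb A$ of diameter at most $\rho$, define
$$R^+=\{y\in\mathbb A:\|y-z\|\le\rho\text{ for all }z\in R\}\supset R .$$
Let $t_1<t_2<\cdots$ be the times at which $R$ is sampled, and let $t_0=0$. The numbers $U_l=\max_{R^+}\mathrm{Var}_{t_l}$ are nonincreasing.

**Lemma 2.** *For $0\le i<j$, let $B$ be the posterior covariance matrix at time $t_i$ of $\xi(z_{t_{i+1}}),\dots,\xi(z_{t_j})$. Then*
$$\sum_{l=i+E+1}^{j}\log\big(1+(U_l-\eta')_+\big)\le\sum_{l=i+1}^j\log(1+v_{t_l})\le\log\det(I+B). \tag{8}$$

*Proof:* Apply Lemma 1 at time $t_l$ to a point attaining $U_l$. At least $l-i-E$ of the numbers $v_{t_{i+1}},\dots,v_{t_j}$ are at least $U_l-\eta'$. Sorting them gives the first inequality.

By the chain rule for determinants, $\log\det(I+B)$ equals the middle sum with the measurements outside $R$ after time $t_i$ omitted. Omitting measurements can only increase variances. ∎

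To prove (2), it suffices to find $n_0$ and $\delta_0>0$ such that
$$n\ge n_0,\quad\eta'\le\delta_0V_n^*\quad\Longrightarrow\quad\max_{\mathbb A}\mathrm{Var}_n\le(1+\varepsilon)V_n^*. \tag{9}$$
Indeed, given $n\ge n_0$, let $n'\in[n_0,n]$ be the largest index with $\eta'\le\delta_0V^*_{n'}$. If $n'=n$, we are done. If $n'<n$, then $V^*_{n'}\le2V^*_{n'+1}<2\eta'/\delta_0$, and we apply (9) at time $n'$. If no such index exists, then $\mathrm{Var}_n\le K(0)\le K(0)\eta'/(\delta_0V^*_{n_0})$. This reduction preserves polynomial dependence on $M/\rho$.

### B. Proof of Theorem 1: Matérn Kernels

In this subsection, $c$ and $C$ depend only on $K$ and $\mathbb A$, and the exponent $a$ depends only on $\nu$ and $D$.

*1) Two Estimates on a Cube:* Let $0<r,\delta\le1/4$, let $Q$ be a closed cube of side $r$, and set
$$g(j)=c_*(r^D/j)^{1-\beta}.$$
Call a quantity *moderate* if it is at most $C(\delta r)^{-a}$. Scaling, followed by integration in $q$, gives
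$$\int\frac{d\omega}{q+\|\omega\|^\tau/c_K}=c_*q^{\beta-1},\qquad\int\log\big(1+qc_K\|\omega\|^{-\tau}\big)d\omega=\frac{c_*q^\beta}{\beta}. \tag{10}$$

**Lemma 3.** *There is a moderate integer $J$ such that the following hold for $j\ge J$.*

*(a) If at most $j$ of the first $t$ sites lie in the interior of $Q$, then $\max_Q\mathrm{Var}_t\ge(1-C\delta)g(j)$.*

*(b) The prior covariance matrix $B$ of any $j$ points of $Q$ satisfies $\log\det(I+B)\le(1+C\delta)\,jg(j)/\beta$.*

*Proof:* Fix a smooth even function $\chi$, supported in the open unit ball, with $\chi(0)=1$, $\hat\chi\ge0$ and $\hat\chi(0)>0$. Put $\chi_1=\chi(\cdot/(\delta r))$. Then $\hat\chi_1$ is a probability density whose moment of order $\tau+1$ is moderate.

With $\langle\omega\rangle=(\kappa^2+\|\omega\|^2)^{1/2}$, we have
$$\big|(\langle\omega+\zeta\rangle/\langle\omega\rangle)^{\pm\tau}-1\big|\le C(1+\|\zeta\|)^{\tau+1}/\langle\omega\rangle ,$$
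as one sees by treating $\|\zeta\|\le\langle\omega\rangle/2$ and $\|\zeta\|>\langle\omega\rangle/2$ separately. Hence there is a moderate $\Omega\ge1/(\delta r)$ such that, for $\|\omega\|\ge\Omega$, each of
$$\hat K,\qquad \hat K*\hat\chi_1,\qquad 1/(\hat K^{-1}*\hat\chi_1)$$
lies within a factor $1\pm\delta$ of $c_K\|\omega\|^{-\tau}$. For $\|\omega\|\le\Omega$, the function $\hat K^{-1}*\hat\chi_1$ is moderate.

(a) Let $Q'$ be the concentric cube of side $(1-2\delta)r$, and let $q=j/|Q'|$. Define $h$ by $\hat h=(q+\|\omega\|^\tau/c_K)^{-1}$, and put $\psi=h\chi_1$. Jensen's inequality gives $|\hat\psi|^2\le\hat h^2*\hat\chi_1$. For $q$ above a moderate threshold, it follows that
$$\|\psi\|_K^2+q\|\psi\|_{L^2}^2\le\int\hat h^2\,(\hat K^{-1}*\hat\chi_1+q)\,d\omega\le(1+2\delta)h(0).$$
For $y\in Q'$, the function $\psi(\cdot-y)$ is supported in the interior of $Q$. The average of $\sum_{s\le t}\psi(z_s-y)^2$ over $y\in Q'$ is thus at most $q\|\psi\|_{L^2}^2$. Using $\psi(\cdot-y)$ in (6), we find a point $y$ with $\mathrm{Var}_t(y)\ge h(0)/(1+2\delta)$. Now apply (10).

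(b) Choose $C_1\ge1$ with $\hat\chi\ge\hat\chi(0)/2$ on $\mathbb B_{1/C_1}$. Define a kernel $K_1$ by
$$\hat K_1(\omega)=(1+3\delta)(\hat K*\hat\chi_1)(\omega)+\frac{2\hat K(0)}{\hat\chi(0)}\,\hat\chi\Big(\frac{\omega}{C_1\Omega}\Big).$$
It is supported in the open ball of radius $\delta r$, and $\hat K\le\hat K_1\le C$. Since $\hat\chi$ decays rapidly, $\hat K_1\le(1+C\delta)c_K\|\omega\|^{-\tau}$ beyond a moderate radius $\Omega'\ge\Omega$.

Put $L=(1+\delta)r$. On $Q-Q$, the kernel $K_1$ equals its $L$-periodization, so Poisson summation gives
$$K_1(p-p')=L^{-D}\sum_{\omega\in(2\pi/L)\mathbb Z^D}\hat K_1(\omega)e^{\mathrm i\omega\cdot(p-p')}.$$
The Gram matrix of $K_1$ dominates $B$. Sylvester's identity and Hadamard's inequality now yield
$$\log\det(I+B)\le\sum_{\omega\in(2\pi/L)\mathbb Z^D}\log\big(1+jL^{-D}\hat K_1(\omega)\big).$$
For $\|\omega\|\ge\Omega'$, the lattice cell about $\omega$ has diameter at most $C\delta\|\omega\|$. Comparing with (10), these terms sum to at most
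$$(1+C\delta)L^Dc_*(j/L^D)^\beta/\beta\le(1+C\delta)jg(j)/\beta .$$
The number of remaining terms is moderate, and each is at most $\log(1+Cjr^{-D})$. Their sum is at most $\delta jg(j)$ once $j$ exceeds a moderate threshold. ∎

*2) The Variance Near One Cube:* Tile $\mathbb R^D$ by half-open cubes of side $r=c\min(\rho,\varepsilon)$. Call a cube *interior* if its closure lies in $\mathbb A$. Since the boundary is Lipschitz, at most $Cr^{1-D}$ non-interior cubes meet $\mathbb A$. Also, every point of $\mathbb A$ is within distance $C_{\mathbb A}r$ of an interior cube, for a constant $C_{\mathbb A}$.

Let $Z\le Cr^{-D}$ be the number of cubes meeting $\mathbb A$, and take $\delta=(\varepsilon/Z)^2$. Enlarge $J$ so that $J\ge2E+2$ and $g(J)\le\delta$, and put $J_1=J\delta^{-1/\beta}$. Assume that $\eta'\le\delta g(n)$.

Let $n_Q$ count the sites in $Q$ up to time $n$. Suppose that $j=n_Q\ge J_1$, and take $R=Q\cap\mathbb A$. Lemmas 2 and 3(b) give
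$$\sum_{l=E+1}^{j}\log\big(1+(U_l-\eta')_+\big)\le(1+C\delta)\,jg(j)/\beta. \tag{11}$$
There are at least $j/2$ terms, and the last is the smallest. Hence
$$\max_{R^+}\mathrm{Var}_n\le U_j\le Cg(n_Q). \tag{12}$$

If $Q$ is interior, we can recover the sharp constant. By Lemma 3(a), the $l$th term of (11) is at least $(1-C\delta)g(l)$ for $l\ge J$. The terms with $J\le l\le(1-\sqrt\delta)j$ therefore sum to at least
$$(1-C\delta)\int_J^{(1-\sqrt\delta)j}g(l)\,dl\ge\big(1-\beta\sqrt\delta-C\delta\big)\,jg(j)/\beta .$$
At least $\sqrt\delta\,j$ later terms remain, and by (11) they sum to at most $(\sqrt\delta+C\delta)jg(j)$. Thus
$$\max_{R^+}\mathrm{Var}_n\le U_j\le(1+C\sqrt\delta)\,g(n_Q). \tag{13}$$

*3) Propagation Across the Domain:* Call two interior cubes adjacent if their distance is at most $2C_{\mathbb A}r$. This graph is connected, because the closed $C_{\mathbb A}r$-neighborhoods of the interior cubes cover the connected set $\mathbb A$. If the constant in the choice of $r$ is small enough, then:

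- every set $R^+$ contains an interior cube;
- for an interior cube, $R^+$ contains all adjacent cubes;
- the sets $R^+$ of the interior cubes cover $\mathbb A$.

Let $n\ge CZJ_1$, and let $n_*$ be the largest count in an interior cube. Apply (12) to the fullest cube, and Lemma 3(a) to an interior cube in its set $R^+$. This gives $\max_Qn_Q\le C\max(n_*,J)$. Hence $n_*\ge2J_1$, and $n_Q\le Cn_*$ for all $Q$.

If $Q,Q'$ are adjacent and $n_Q\ge J_1$, then (13) and Lemma 3(a) give
$$(1-C\delta)\,g(\max(n_{Q'},J))\le(1+C\sqrt\delta)\,g(n_Q),$$
so $n_{Q'}\ge(1-C\sqrt\delta)n_Q$. We iterate along paths of length at most $Z=\varepsilon/\sqrt\delta$. Every interior cube then has $n_Q\ge(1-C\varepsilon)n_*\ge J_1$. On the other hand,
$$n\le n_*\big(|\mathbb A|r^{-D}+Cr^{1-D}\big)\le(1+C\varepsilon)\,n_*|\mathbb A|r^{-D}.$$
Inserting both bounds in (13) gives $\max_{\mathbb A}\mathrm{Var}_n\le(1+C\varepsilon)V_n^*$. After rescaling $\varepsilon$, this is (9), with $n_0$ and $1/\delta_0$ polynomial in $M/\rho$.

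For the lower bound, take any $n$ sites. Some interior cube contains at most $(1+Cr)nr^D/|\mathbb A|$ of them, and Lemma 3(a) applies to that cube. ∎

### C. Proof of Theorem 1: Squared Exponential Kernel

Rescale space so that $\kappa=1$. Put $m=\log n/\log\log n$ and $d=m^D/D!$, so that $V_n^*=d/n$. Limits are taken as $n\to\infty$, and constants may now depend on $\rho$ and $M$.

*1) Polynomial Approximation:* Let $w(p)=e^{-\|p\|^2/2}$, and let $\Pi_j$ be the space of polynomials of degree at most $j$. The functions $e_\alpha(p)=(c_K/\alpha!)^{1/2}w(p)p^\alpha$ form an orthonormal basis for $\|\cdot\|_K$ [16]. Since $\mathbb A$ contains a cube, the coefficients of $P\in\Pi_j$ are bounded by $C^{j+1}\max_{\mathbb A}|P|$. Together with the multinomial formula, this gives
$$\|f\|_K^2\le C^{j+1}j!\,\max_{\mathbb A}f^2\quad(f\in w\Pi_j),\qquad\max_{\mathbb A}\sum_{|\alpha|>j}e_\alpha^2\le\frac{C^{j+1}}{j!}. \tag{14}$$
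For $j=\lfloor\vartheta m\rfloor$ with $\vartheta>0$ fixed, we have $j!=n^{\vartheta+o(1)}$, $C^j=n^{o(1)}$ and $\dim\Pi_j\sim\vartheta^Dd$. Take $\vartheta=2$ and apply Hadamard's inequality in the basis $(e_\alpha)$. The prior covariance matrix $B$ of at most $n$ sites then satisfies
$$\log\det(I+B)\le\sum_\alpha\log\Big(1+\sum_se_\alpha(z_s)^2\Big)\le C(\log n)^{D+1}. \tag{15}$$

We use the following case of [14, Theorem C].

**Proposition 2** ([14]). *There is a probability measure $\mu_{\mathbb A}$, the equilibrium measure of $\mathbb A\subset\mathbb C^D$, with the following property. Let $\pi_j$ be probability measures on $\mathbb A$ such that*
$$\max_{\mathbb A}P^2\le e^{o(j)}\int P^2d\pi_j\quad\text{uniformly in }P\in\Pi_j. \tag{16}$$
*If $(P_l)$ is an $L^2(\pi_j)$-orthonormal basis of $\Pi_j$, then $(\sum_lP_l^2)\,\pi_j/\dim\Pi_j\to\mu_{\mathbb A}$ weakly.*

Indeed, (16) makes the logarithm of the volume ratio of the $L^2$ and $L^\infty$ unit balls $o(j\dim\Pi_j)$, which is the hypothesis in [14]. Uniform measures on Fekete points satisfy (16). They can fill in missing degrees, so the statement also holds along subsequences.

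The measure $\mu_{\mathbb A}$ gives positive mass to every ball in $\mathbb A$ (cf. [17]). To see this, let $y$ be the center of the ball and put
$$F_y(p)=1-\|p-y\|^2/(\operatorname{diam}\mathbb A)^2 .$$
Consider the products $F_y^{\lfloor j/4\rfloor}P$ with $\deg P\le\vartheta j$. The maximum of $|P|$ on $\mathbb A$ is at most $C^{\vartheta j+1}$ times its maximum on the concentric ball of half the radius. For small $\vartheta$, each product is therefore exponentially smaller outside the ball than at its maximum. By (16), a fraction $1-o(1)$ of its squared $L^2(\pi_j)$ norm lies in the ball. Starting the basis $(P_l)$ with a basis of these products shows that the closed ball has mass at least $\vartheta^D$.

**Lemma 4.** *Let $\mu=\mu_n$ be finitely supported measures on $\mathbb A$ with $\mu(\mathbb A)=O(n)$ and $\max_{\mathbb A}\mathrm{Var}_\mu\le(\log n)^C/n$. Then $d^{-1}\mathrm{Var}_\mu\cdot\mu\to\mu_{\mathbb A}$ weakly.*

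*Proof:* Fix $\vartheta<1$ and let $j=\lfloor\vartheta m\rfloor$. For $f\in w\Pi_j$, equations (6) and (14) give
$$\|f\|_K^2\le n^{\vartheta-1+o(1)}\Big(\|f\|_K^2+\int f^2d\mu\Big).$$
Hence $\|f\|_K^2=o(1)\int f^2d\mu$, uniformly in $f$.

By (6), the probability measure $\pi_j$ proportional to $w^2\mu$ satisfies (16). Restricting the supremum in (6) to $w\Pi_j$ also gives
$$\mathrm{Var}_\mu\cdot\mu\ge(1-o(1))\Big(\sum_lP_l^2\Big)\pi_j .$$
By Proposition 2, every weak limit of $d^{-1}\mathrm{Var}_\mu\cdot\mu$ dominates $\vartheta^D\mu_{\mathbb A}$.

For the total mass, let $\mathcal T$ be the operator with quadratic form $f\mapsto\int f^2d\mu$. For any $\vartheta'>1$, the tail bound in (14) gives
$$\int\mathrm{Var}_\mu\,d\mu=\operatorname{tr}\mathcal T(I+\mathcal T)^{-1}\le\sum_\alpha\min\Big(1,\int e_\alpha^2d\mu\Big)\le(\vartheta'^D+o(1))\,d .$$
Let $\vartheta,\vartheta'\to1$. ∎

This proves the lower bound of Theorem 1. If $n$ sites have $\max_{\mathbb A}\mathrm{Var}_n\le d/n$, then Lemma 4 applies and gives $n\max_{\mathbb A}\mathrm{Var}_n\ge(1-o(1))d$.

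For (9), it suffices to consider arbitrary myopic sequences of lengths $n\to\infty$ with $\eta'=o(d/n)$, and to show that $\max_{\mathbb A}\mathrm{Var}_n\le(1+o(1))d/n$.

*2) A Rough Global Bound:* Take a grid of cubes of diameter at most $\rho/2$, shifted so that its hyperplanes are $\mu_{\mathbb A}$-null. The closed cubes whose interiors meet the interior of $\mathbb A$ cover $\mathbb A$. Assigning each point to one such cube containing it partitions $\mathbb A$ into finitely many cells $R$. Each cell contains a ball and has a $\mu_{\mathbb A}$-null relative boundary. Call two cells neighbors if their closures meet. This graph is connected, and $R^+$ contains all neighbors of $R$.

Let $n_R(t)$ count the sites in $R$ up to time $t$, where $\sqrt n\le t\le n$. By (8), (15) and $\mathrm{Var}_t\le K(0)$,
$$n_R(t)\max_{R^+}\mathrm{Var}_t\le C(\log n)^{D+1}. \tag{17}$$
Let $y$ be the center of a ball in a neighbor $R'$, and use $f=wF_y^{\lfloor\sqrt m\rfloor}$ in (6). We have $f(y)\ge c$, $|f|\le1$ on $\mathbb A$, and $f^2\le e^{-c\sqrt m}$ on $\mathbb A\setminus R'$. By (14), $\|f\|_K^2\le n^{o(1)}$. Combining the resulting lower bound on $\mathrm{Var}_t(y)$ with (17) gives
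$$n_{R'}(t)\ge c\,n_R(t)(\log n)^{-D-1}-n^{o(1)}-te^{-c\sqrt m}.$$
Both error terms are smaller than $t$ divided by any fixed power of $\log n$. Start at the fullest cell and iterate through the finite graph. Using (17) once more, we obtain
$$n_R(t)\ge t(\log n)^{-C}\ \text{ for all }R,\qquad\max_{\mathbb A}\mathrm{Var}_t\le(\log n)^C/t. \tag{18}$$

Write $n_R=n_R(n)$ and $d_R=\mu_{\mathbb A}(R)\,d$. Lemma 4 applies at time $n$ and yields
$$\max_{\bar R}\mathrm{Var}_n\ge(1-o(1))\,d_R/n_R. \tag{19}$$

*3) The Variance Near One Cell:* We now prove the matching bound
$$\max_{R^+}\mathrm{Var}_n\le U_{n_R}\le(1+o(1))\,d_R/n_R. \tag{20}$$
Fix $x_0\in(0,1)$, and let $x_0n_R\le i<j\le n_R$. Let $\mu$ be the counting measure of the first $t_i$ sites, and $\mu'$ that of $z_{t_{i+1}},\dots,z_{t_j}$. The eigenvalues $b_l$ of the matrix $B$ in Lemma 2 satisfy $\sum_l b_l\le(j-i)U_i$.

For fixed $L>0$, bound (18) shows that Lemma 4 applies to $\mu+L\mu'$. Under this design, the posterior covariance at the sites of $\mu'$ is $B(I+LB)^{-1}$. Since these sites lie in $R$,
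$$\sum_l\frac{Lb_l}{1+Lb_l}=\int\mathrm{Var}_{\mu+L\mu'}\,d(L\mu')\le(1+o(1))\,d_R. \tag{21}$$
The error is uniform in $i$ and $j$, because Lemma 4 applies to any choice of these indices.

For $u>0$, put $h(u)=\log(1+u)-u/(1+u)>0$. Given $\delta>0$, take $L=1/(\delta h(u))$. For all $x\ge0$,
$$\log(1+x)\le\frac{x}{1+u}+(1+\delta)\,h(u)\,\frac{Lx}{1+Lx}.$$
If $Lx\ge1/\delta$, this follows from the tangent line at $u$. Otherwise, the last term alone is at least $x$. We sum over the eigenvalues, use (8) and (21), and let $\delta\to0$. For each fixed $u>0$, this gives
$$\sum_{l=i+E+1}^j\log\big(1+(U_l-\eta')_+\big)\le\frac{(j-i)U_i}{1+u}+(1+o(1))\,h(u)\,d_R. \tag{22}$$

We first deduce that $U_j$ is of order at most $d/n_R$. By (18), $U_i\to0$ uniformly in the range considered. Suppose that $U_i\ge d/n$ and $j=i+\lceil d/U_i\rceil\le n_R$. Since $h(1)<1/5$ and $\eta'=o(U_i)$, inequality (22) with $u=1$ gives $U_j\le\frac34U_i$ for large $n$. Start at $i_0=\lceil x_0n_R\rceil$ and repeat this step. The bounds $2d/U_i$ on the block lengths grow geometrically, and summing them gives
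$$U_j\le\max\{d/n,\ 8d/(j-i_0)\}\qquad(i_0<j\le n_R).$$

Since $x_0$ was arbitrary, the nonincreasing functions
$$Y_n(x)=n_RU_{\lceil xn_R\rceil}/d_R$$
are eventually uniformly bounded on each compact subset of $(0,1]$. By Helly's theorem, every subsequence has a further subsequence that converges pointwise to some $Y$. It remains to show that $Y(1)\le1$, and we may assume $Y(1)>0$.

For $0<x<x'\le1$, divide (22) by $d_R$ and pass to the limit with $u=(x'-x)Y(x)$. This gives
$$\int_x^{x'}Y\le\log\big(1+(x'-x)Y(x)\big).$$
At a point where $Y$ is differentiable, expansion to second order in $x'-x$ yields $Y'\le-Y^2$. Thus $1/Y$ is positive and nondecreasing, with derivative at least $1$ almost everywhere. Therefore $1/Y(1)\ge1$, which proves (20).

*4) Propagation Across the Domain:* For neighbors $R$ and $R'$, bounds (19) and (20) give $d_{R'}/n_{R'}\le(1+o(1))d_R/n_R$. By connectedness, all these ratios are asymptotically equal. Since $\sum_Rd_R=d$ and $\sum_Rn_R=n$, each of them is $(1+o(1))d/n$. Now (20) completes the proof. ∎

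### D. Proof of Proposition 1

We sample only at the nodes $j/L$. Let $a_j$ be one plus the current number of measurements at node $j$. The variance equals $1/a_j$ at that node and is convex between nodes. At the adjacent midpoints it equals $(1/a_j+1/a_{j\pm1})/4$. Hence rule (A) permits node $j$ whenever $a_j\le3a_{j'}$ for each neighbor $j'$.

Always sample the largest $j\ge1$ with $a_j<3a_{j-1}$, and sample node $0$ if there is none. The right neighbor of the chosen node, if it exists, has $a_{j+1}\ge3a_j$, so the choice is permitted. Node $0$ is sampled only when $a_L\ge3^La_0$. After $n$ measurements, therefore, $a_0\le1+n3^{-L}$.

Cycling through the nodes instead gives $a_j\ge n/(L+1)$ for all $j$. ∎

### E. Proof of Theorem 2

*1) Feasibility and Safety:* Suppose that the agents rest in $\mathbb A\ominus\mathbb B_b$ at mutual distances at least $2b$. Then $p_{i,k}$ lies in the convex set $\mathbb W_{p_k,i}\ominus\mathbb B_b$. By Assumption 1, every point of this set within distance $\rho$ of $p_{i,k}$ is a feasible $\bar p$ in (3). This includes $p_{i,k}$ itself, and a minimizer exists by compactness.

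The cells have disjoint interiors. The constraints of (3) therefore keep the agents $2r_{\max}$ apart during the round and $2b$ apart at its end. The claim follows by induction.

*2) The Recorded Sites Are Myopic:* Let $k\ge1$, and let $y\in\mathbb A$ satisfy $\|y-z_k\|\le\rho/2$. Put $t=C_0M^2b/2\le\rho/2$. By convexity, $\mathbb A\cap(y+\mathbb B_t)$ contains a ball of radius $ct$, with $c$ depending only on $\mathbb A$.

For large $C_0$, a volume comparison shows that the concentric ball of radius $ct-b$ is not covered by the $b$-neighborhoods of the $M(M-1)/2$ bisector hyperplanes. So some point $y'$ with $\|y'-y\|\le t$ lies in $\mathbb W_{p_k,j}\ominus\mathbb B_b$ for some $j$.

Since $z_k$ is the current position of an agent, and agent $j$ is nearest to $y'$,
$$\|y'-p_{j,k}\|\le\|y'-z_k\|\le\rho .$$
Thus $y'$ is feasible for agent $j$. The terms of (3) other than the bonus are nonnegative, and they are uniformly bounded for this candidate. Optimality and the choice of $z_{k+1}$ give
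$$\mathrm{Var}_k(z_{k+1})\ge\mathrm{Var}_k(p_{j,k+1})\ge\mathrm{Var}_k(y')-C/S .$$

The posterior standard deviations at $y$ and $y'$ differ by at most $(2K(0)-2K(y-y'))^{1/2}$. This is at most $C\|y-y'\|^\theta$, because $\int\|\omega\|^{2\theta}\hat K\,d\omega<\infty$. Hence $(z_k)$, viewed as the record of a single agent, follows rule (B) with radius $\rho/2$ and $\eta=C(1/S+b^\theta)$. Theorem 1 gives (4).

*3) Descent of the True Coverage Cost:* Fix $k$ and $i$. Write $\mathbb W=\mathbb W_{p_k,i}$, $p=p_{i,k}$ and $\Delta=p_{i,k+1}-p$, and define
$$\hat m=\int_{\mathbb W}\hat\phi_k,\qquad\hat G=\int_{\mathbb W}(q-p)\hat\phi_k(q)\,dq,\qquad e=\int_{\mathbb W}|\hat\phi_k-\phi| .$$
Moving the agent by $\Delta$ changes the estimated cost of its cell by $\hat m\|\Delta\|^2-2\hat G\cdot\Delta$. We claim that
$$(\hat m+1)\|\Delta\|^2-2\hat G\cdot\Delta\le S\,v_{k+1}-c\|\hat G\|^2+Cb^2. \tag{23}$$

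Choose $C_2$ so that the part of $\mathbb A$ within distance $2b$ of any hyperplane has $\hat\phi_k$-mass at most $C_2b/2$. If $\hat m\ge C_2b$, at least half of the mass of $\mathbb W$ lies at distance $2b$ or more from any given supporting hyperplane. The centroid $p+\hat G/\hat m$ then lies in $\mathbb W\ominus\mathbb B_b$.

Choose a constant $c>0$ such that always $c\|\hat G\|\le\rho$ and $c(\hat m+1+\gamma/\lambda)\le1$. The point $p+c\hat G$ lies between $p$ and the centroid, and it is feasible. Divide the objective of (3) by $\lambda$ and subtract the estimated cost of the cell at $p$. The value of this candidate is then at most
$$(\hat m+1+\gamma/\lambda)c^2\|\hat G\|^2-2c\|\hat G\|^2\le-c\|\hat G\|^2 .$$
Since $\mathrm{Var}_k(p_{i,k+1})\le v_{k+1}$, optimality gives (23). If $\hat m<C_2b$, then $\|\hat G\|\le Cb$, and (23) follows by comparison with the candidate $\bar p=p$.

Replacing $\hat\phi_k$ by $\phi$ alters the cost change by at most $Ce\|\Delta\|\le\|\Delta\|^2+Ce^2$. Also, $\|G_i(p_k)-\hat G\|\le Ce$. We sum (23) over the agents and use that recomputing the Voronoi cells cannot increase the cost:
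$$c\|G(p_k)\|^2\le H(p_k)-H(p_{k+1})+MS\,v_{k+1}+C\|\hat\phi_k-\phi\|_{L^2(\mathbb A)}^2+Cb^2. \tag{24}$$

Choosing sites from past data does not change the Gaussian form of the posterior, and additional measurements only reduce its variance. Since $\Psi$ is Lipschitz,
$$\mathbb E\|\hat\phi_k-\phi\|^2_{L^2(\mathbb A)}\le C\,\mathbb E\max_{\mathbb A}\mathrm{Var}_k .$$
By (4), the sum of these terms over $k<T$ is at most $C\Gamma_T+CT(1/S+b^\theta)$.

Finally, $\sum_{k\le T}v_k\le C\sum_{k\le T}\log(1+v_k)\le C\Gamma_T$. For the squared exponential kernel, this follows from the chain rule and (15). For a Matérn kernel, it follows from (8) and Lemma 3(b) on a fixed grid. Summing (24) over $k<T$, taking expectations, and using $0\le H\le C$ proves (5). ∎
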